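# Parameterised Complexity of Satisfiability with a Prescribed Team Size in Propositional Dependence Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahmood and Meier classified model checking and satisfiability in propositional dependence logic under single parameters. For the variant m-SAT, which asks for a satisfying team of a size given in unary, they left two cases open: the treewidth of the syntax circuit and the number of splits. We show that both cases are paraNP-complete. In fact, m-SAT is NP-complete for formulas that have no splits and constant treewidth at the same time. Then we consider all combinations of treewidth, number of splits, arity and team size for the three problems. Every combination but one is in FPT or paraNP-complete. The exception is m-SAT under treewidth, splits and arity together. We place it in W[1] and give a fixed-parameter approximation scheme, but leave open whether it is in FPT. Finally, if repeated subformulas count as different vertices and a tree decomposition is supplied, then m-SAT under treewidth and arity is XALP-complete.

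**Keywords:** Propositional Dependence Logic · Parameterised Complexity · Satisfiability · Treewidth

## 1 Introduction

Dependence logic [18] evaluates formulas on *teams*, that is, on sets of assignments. In its propositional version PDL, a team is a table with Boolean entries, and the atom $\mathsf{dep}(X;Y)$ is a functional dependency between its columns. Model checking (MC) and satisfiability (SAT) are NP-complete for PDL [7, 12].

Mahmood and Meier [13] determined the parameterised complexity of both problems under eight parameters. Since a single row satisfies every dependence atom, SAT is blind to these atoms. They therefore introduced m-SAT: given a formula $\Phi$ and a unary number $m\ge2$, does some team with $m$ rows satisfy $\Phi$? Their classification leaves m-SAT open under formula-tw and under #splits. They also ask about combined parameters, in particular #splits + dep-arity.

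**Example 1.** Suppose that any two columns of a Boolean table must form a key. With three columns there is a table with four rows, namely $\{000,011,101,110\}$. With four columns there is none with three rows. Indeed, on three rows a non-constant column singles out one row, and any two columns would have to single out different rows.

**Contributions.** We settle both open cases and extend the classification to combined parameters.

**Theorem 2.** *Let $P$ be a nonempty subset of {formula-tw, #splits, dep-arity, team-size}, and parameterise by the sum of its members.*

1. *MC is in FPT if $P$ contains team-size, and paraNP-complete otherwise.*
2. *SAT is in FPT if $P$ contains formula-tw or #splits, and paraNP-complete otherwise.*
3. *m-SAT is in FPT if $P$ contains formula-tw and team-size. It is in W[1] if $P$ = {formula-tw, #splits, dep-arity}. In all other cases it is paraNP-complete.*

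Item 2 and the upper bound in item 1 follow directly from [13]. The main work lies in item 3, especially in the hardness for split-free formulas of constant treewidth (Theorem 14). Such formulas cannot state a clause, so we have to enforce Boolean constraints through the size of the team.

| Parameter | MC | SAT | m-SAT |
|---|---|---|---|
| formula-tw | paraNP | FPT | **paraNP** (12, 14) |
| #splits | paraNP | FPT | **paraNP** (8, 14) |
| formula-tw + #splits | **paraNP** (7) | FPT | **paraNP** (14) |
| formula-tw + dep-arity | paraNP | FPT | **paraNP** (12) |
| #splits + dep-arity | **paraNP** (7) | FPT | **paraNP** (8) |
| #splits + dep-arity + team-size | FPT | FPT | **paraNP** (8) |
| formula-tw + team-size | FPT | FPT | **FPT** (9) |
| formula-tw + #splits + dep-arity | **paraNP** (7) | FPT | **in W[1]** (16) |

*Table 1. Bold entries are proved in the indicated statements, and the others follow from [13]. Here paraNP means paraNP-complete.*

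We do not decide whether the last entry is in FPT. We show that its instances compress to $f(\kappa)\log m$ bits, where $\kappa$ is the parameter, and that its gap version is in FPT. We also treat a second natural graph representation of formulas. It changes exactly one case of Theorem 2, which becomes XALP-complete when a tree decomposition is supplied (Theorem 17).

**Related work.** The closest work is [13], and we know of no earlier solution of its two open cases. Mahmood and Virtema [14] carried the study of MC and SAT over to inclusion and independence atoms. Meier and Reinbold [15] enumerate the teams of split-free formulas, and we use their observation that dependence atoms are invariant under flipping a column.

Our main gadget combines the long code [1] with Scorza's argument on groups covered by three subgroups [17]. The compression combines three known ideas: the construction of large tables from colourings by Gottlob et al. [11], greedy packing along a tree decomposition [16], and protrusion replacement [3].

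**Organisation of the article.** Section 2 fixes the notation. Section 3 deals with model checking and Section 4 with satisfiability. Statements marked (⋆) are proved in the appendix.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. For a statement $E$, we let $[E]$ be its truth value. Logarithms are binary.

### 2.1 Parameterised Complexity

For the classes FPT, W[$t$], XP and paraNP we refer to [9]. An instance comes with an upper bound $\kappa$ on its parameter, and $f$ always denotes some computable function.

**Proposition 3 ([9, Theorem 2.14]).** *A problem in paraNP that is NP-hard for some fixed parameter value is paraNP-complete.*

All three of our problems are in NP. For m-SAT one guesses the team and all its splits. We also need two machine characterisations.

**Proposition 4 ([5], [4]).**

1. *A problem is in W[1] if a nondeterministic RAM decides it by a deterministic fpt-time computation followed by $f(\kappa)$ steps, in which it may guess register contents.*
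2. *XALP consists of the problems decided by alternating Turing machines in space $f(\kappa)\log n$ with computation trees of size $f(\kappa)n^{O(1)}$. Max Cut, parameterised by the number of labels of a given clique-width expression, is XALP-complete.*

The class XALP is contained in XP, and XALP-hard problems are W[$t$]-hard for all $t$ [4].

### 2.2 Propositional Dependence Logic

Formulas are built with $\land$ and $\lor$ from literals, $\top$, $\bot$, and atoms $\mathsf{dep}(X;Y)$ and $\neg\mathsf{dep}(X;Y)$, where $X$ and $Y$ are finite sets of variables. A team for $\Phi$ is a set of assignments, also called *rows*, to the variables of $\Phi$.

**Definition 5 (Team semantics).** A team $T$ satisfies

- a literal if all its rows do;
- $\top$ always, and $\bot$ or $\neg\mathsf{dep}(X;Y)$ exactly if $T=\emptyset$;
- $\mathsf{dep}(X;Y)$ if any two rows that agree on $X$ agree on $Y$;
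- $\varphi\land\psi$ if it satisfies both conjuncts;
- the *split* $\varphi\lor\psi$ if $T=T_1\cup T_2$ with $T_1\models\varphi$ and $T_2\models\psi$.

In [13], not even the empty team satisfies $\bot$. Under that convention a formula containing $\bot$ has no model at all, so our results are unaffected.

Satisfaction is preserved under taking subteams. A formula $\alpha$ without dependence atoms holds in a team exactly if it holds in each row. Consequently,

$$T\models\alpha\lor\psi\iff\{t\in T\mid t\not\models\alpha\}\models\psi.\tag{1}$$

### 2.3 Representation of Inputs as Graphs

As in [13, Figure 1], the vertices of the *syntax circuit* of $\Phi$ are its variables and its distinct subformulas. A compound formula is adjacent to its immediate subformulas, and a dependence atom is adjacent to its variables.

The *occurrence graph* keeps repeated subformulas apart. It consists of the syntax tree, whose leaves are literals, constants and atoms, and of one vertex per variable, adjacent to the leaves containing that variable.

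Optimal tree decompositions can be computed in fpt-time [2]. We bound treewidth as follows.

**Lemma 6.** *Let $S,U_1,\dots,U_n$ cover the vertices of a graph $G$, with $|U_k|\le c$. Suppose that every edge of $G-S$ lies within some $U_k$, and that $U_k\cap U_l\subseteq S$ whenever $|k-l|>2$. Then $G$ has treewidth less than $|S|+3c$.*

*Proof.* The bags $S\cup U_k\cup U_{k+1}\cup U_{k+2}$ form a path decomposition. ∎

Long conjunctions are bracketed from the left. We call the subformulas arising in this way *partial conjunctions*.

### 2.4 Considered Parameterisations

The parameters formula-tw and occurrence-tw are the treewidths of the two graphs above. The parameter #splits counts the occurrences of $\lor$, and dep-arity is the largest $|X|$ in an atom $\mathsf{dep}(X;Y)$. Finally, team-size is $|T|$ for MC, $1$ for SAT, and $m$ for m-SAT. We do not revisit the other parameters of [13], which are classified there as tractable on their own or coincide with formula-tw.

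## 3 Parameterised Complexity of Model Checking in PDL

The colouring reduction in [13] uses atoms of unbounded arity. A different encoding of the edges bounds three parameters at once.

**Theorem 7.** *MC is NP-complete for formulas with two splits and dep-arity $1$ whose syntax circuit and occurrence graph are trees.*

*Proof.* Let $G$ be a graph without isolated vertices, and fix an endpoint $u_e$ of each edge $e$. For each edge $e$ and $c\in[3]$, take variables $p_{e,c}$ and $q_{e,c}$. The team has a row $t_v$ for each vertex $v$, with $t_v(p_{e,c})=[v\in e]$ and $t_v(q_{e,c})=[v=u_e]$.

Two rows $t_u,t_v$ violate $\mathsf{dep}(p_{e,c};q_{e,c})$ exactly if $e=\{u,v\}$. Hence the team satisfies
$$\bigvee_{c\in[3]}\ \bigwedge_e\mathsf{dep}(p_{e,c};q_{e,c})$$
exactly if three independent sets cover $G$. No variable occurs twice, so both graphs are trees. ∎

## 4 Satisfiability

We begin with the combinations that include the team size.

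**Theorem 8.** *m-SAT is NP-complete for $m=3$ and split-free formulas of dep-arity $2$.*

*Proof.* Let $G=(V,E)$ be a nonempty graph without isolated vertices. Regard the vertices as variables and put $\Phi=\bigwedge_{e\in E}\mathsf{dep}(e;V)$.

Suppose that three distinct rows satisfy $\Phi$. Then the two columns of each edge distinguish all three rows. So they are non-constant and single out different rows. Colouring each vertex by the row that it singles out gives a proper 3-colouring.

Conversely, a proper colouring $c\colon V\to[3]$ gives rows $t_i(v)=[c(v)=i]$ for $i\in[3]$. They differ pairwise on every edge, so they satisfy $\Phi$. ∎

**Theorem 9 (⋆).** *m-SAT is in FPT under formula-tw + team-size and under occurrence-tw + team-size. This also holds if $m=1$ is allowed.*

### 4.1 Hardness for Constant Treewidth

By Theorem 9, a reduction must use large teams. We let the rows be the cells of a grid. A *Wang tile* is a square with four coloured sides, and in a tiling touching sides have equal colours.

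**Proposition 10 (Bounded tiling, see [8]).** *For some fixed finite set of Wang tiles, the following problem is NP-complete. Given a word $w$ of $N$ colours, where $N\ge2$ is a power of two, can the $N\times N$ square be tiled so that its upper border reads $w$?*

This form follows from the usual simulation of one machine step by one line of tiles. Take a polynomial-time one-tape machine for an NP-complete language. Let it loop in bounded space after accepting and have no move after rejecting. The word $w$ is its initial configuration, padded beyond the running time and enclosed in end markers that no head can enter.

We now encode an instance $w$. Cell $(i,j)$ lies in line $i$ and column $j$. We describe it by variables $\bar x=\{x_0,\dots,x_N\}$ and $\bar y=\{y_0,\dots,y_N\}$, where
$$x_k=[k<i],\qquad y_k=[k<j].$$
Its tile is described by a set $Z$ of constantly many variables. This set consists of three flags, which hold $i\bmod2$, $j\bmod2$ and $[i=1]$, and of four registers $Z_0,Z_1,Z_0',Z_1'$, which each hold a colour in binary:

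- $Z_{j\bmod2}$ holds the east colour, and $Z_{(j-1)\bmod2}$ the west colour;
- $Z'_{i\bmod2}$ holds the south colour, and $Z'_{(i-1)\bmod2}$ the north colour.

Thanks to the flags, the four colours can be read off from $Z$ alone. Put $V=\bar x\cup\bar y\cup Z$.

For $k\in[N]$, let $C_k$ be the following constraint on $\{x_{k-1},x_k\}\cup Z$. It requires $x_{k-1}\ge x_k$, as well as $x_0=1$ if $k=1$ and $x_N=0$ if $k=N$. If $x_{k-1}>x_k$, it further requires that the first and third flags are correct for line $k$ and that $Z$ describes a tile.

The constraint $C_k'$ on $\{y_{k-1},y_k\}\cup Z$ imposes the same order and boundary conditions on $\bar y$. If $y_{k-1}>y_k$, it requires that the second flag is correct for column $k$, and that the north colour is $w_k$ in case the third flag is set.

A *solution* is an assignment to $V$ that satisfies all $2N$ constraints. Thus a solution is a cell together with a tile, and this tile respects $w$ if the cell is in the first line. A set of solutions is *matching* if the following holds for all $0\le k\le N$.

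- **(H)** Members in the same line with columns in $\{k,k+1\}$ agree on $Z_{k\bmod2}$.
- **(V)** Members in the same column with lines in $\{k,k+1\}$ agree on $Z'_{k\bmod2}$.

**Lemma 11.** *A tiling exists if and only if there is a matching set of $N^2$ solutions. Moreover, a set of solutions is matching if and only if it satisfies the four atoms*
$$\mathsf{dep}(\bar x\cup\{y_k\mid k\not\equiv b\};Z_b),\qquad \mathsf{dep}(\bar y\cup\{x_k\mid k\not\equiv b\};Z_b'),\tag{2}$$
*where $b\in\{0,1\}$ and congruences are modulo $2$.*

*Proof.* Two members of a matching set in the same cell agree on all four registers and on the flags, so they are equal. A matching set of size $N^2$ therefore puts exactly one tile on each cell. For such a set, (H) and (V) say that touching sides have equal colours.

Solutions in columns $j\le j'$ differ on $y_k$ exactly if $j\le k<j'$. So they agree on the left-hand side of the first atom exactly if they are in the same line and either $j'=j$, or $j'=j+1$ and $j\equiv b$. Hence the first atom, taken for both values of $b$, expresses (H). The second expresses (V) in the same way. ∎

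The first reduction replaces the atoms (2) by repeated subformulas.

**Theorem 12.** *There is a constant $c$ such that m-SAT is NP-complete for formulas with dep-arity $0$ and formula-tw at most $c$.*

*Proof.* Omitting literals whose index is out of range, define
$$\Psi=\bigwedge_{k=0}^N\big((\neg y_{k-1}\lor y_{k+1})\lor\mathsf{dep}(\emptyset;Z_{k\bmod2})\big).$$
Define $\Psi'$ likewise with $x$ and $Z'$. Write each constraint in full disjunctive normal form, and let
$$\Phi=\bigwedge_{k=1}^N C_k\land\bigwedge_{k=1}^N C_k'\land\bigwedge_{k=1}^N\big((\neg x_{k-1}\lor x_k)\lor\Psi\big)\land\bigwedge_{k=1}^N\big((\neg y_{k-1}\lor y_k)\lor\Psi'\big).$$
Written out, $\Phi$ has $O(N^2)$ symbols. Its first two parts say that all rows are solutions. By (1), the third part says that the rows in each line satisfy $\Psi$. A solution falsifies $\neg y_{k-1}\lor y_{k+1}$ exactly if its column is $k$ or $k+1$. So, again by (1), the third part expresses (H). The fourth part expresses (V). By Lemma 11, $\Phi$ has a team of size $m=N^2$ exactly if a tiling exists.

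We bound the treewidth with Lemma 6. Let $S$ contain $Z$, all subformulas without variables from $\bar x\cup\bar y$, the six long conjunctions including $\Psi$ and $\Psi'$, and the three outermost conjunctions. These are constantly many vertices of the circuit.

For each long conjunction, put into $U_k$ the partial conjunctions ending at indices $k-1$ and $k$. Also put into $U_k$ all vertices of the conjunct with index $k$, without descending into $\Psi$ or $\Psi'$. Read in this way, the conjunct has constant size and uses only the indices $k-1$, $k$ and $k+1$. So Lemma 6 applies. ∎

In [14], variables of the same atom are also joined by edges. Theorem 12 holds for that convention as well, because all its atoms have their variables in $S$. Theorem 14 below does rely on the convention of Section 2.3.

Next we remove the splits. Let $U$ be a set of variables and let $D\subseteq\{0,1\}^U$ be nonempty. Take a fresh variable $v_A$ for every $A\subseteq D$, and write $A_u=\{d\in D\mid d(u)=1\}$. The *gadget* $\gamma(D)$ is the conjunction of the following atoms, each listed once:

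- $\mathsf{dep}(\emptyset;v_D)$;
- $\mathsf{dep}(\{v_A,v_B\};\{v_{A\cap B},v_{A\triangle B}\})$ for all $A,B\subseteq D$;
- $\mathsf{dep}(u;v_{A_u})$ and $\mathsf{dep}(v_{A_u};u)$ for all $u\in U$.

On teams that are not too small, the gadget enforces $D$ up to flipping columns.

**Lemma 13.**

1. *If all $t\in T$ satisfy $t|_U\in D$ and $t(v_A)=[\,t|_U\in A\,]$ for all $A$, then $T\models\gamma(D)$.*
2. *If $T\models\gamma(D)$ and its rows have at least five distinct restrictions to $U$, then there is an $\varepsilon\in\{0,1\}^U$ such that $t|_U\oplus\varepsilon\in D$ for all $t\in T$.*

*Proof.* The first claim is immediate. For the second, the last group of atoms says that $t(u)\oplus t(v_{A_u})$ does not depend on $t$. We may therefore identify rows that agree on all $v_A$, and at least five rows remain.

For distinct rows $s,t$, put $G(s,t)=\{A\mid s(v_A)=t(v_A)\}$. By the first two groups of atoms, this is a proper Boolean subalgebra of $2^D$. In particular, it is a proper subgroup of $(2^D,\triangle)$.

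We claim that it has index two. Let $G_1,G_2,G_3$ be the groups of the three pairs among three distinct rows. Among three bits two are equal, so $G_1\cup G_2\cup G_3=2^D$. Any two of the groups intersect in the same subgroup $G_0$, on which all three rows agree. No group is a union of two proper subgroups, so each $G_i\setminus G_0$ is nonempty.

Let $A,A'\in G_1\setminus G_0$ and $B\in G_2\setminus G_0$. The sets $A\triangle B$ and $A'\triangle B$ lie in neither $G_1$ nor $G_2$, so they lie in $G_3$. Hence $A\triangle A'\in G_1\cap G_3=G_0$. By symmetry, each $G_i\setminus G_0$ is a single coset of $G_0$. Thus $|G_i|=2|G_0|$ and $|2^D|=4|G_0|$, which proves the claim.

A subalgebra of index two is generated by a partition of $D$ into $|D|-1$ classes. Let $e(s,t)$ be the only class with two elements. Then
$$s(v_A)\oplus t(v_A)=|A\cap e(s,t)|\bmod2\qquad\text{for all }A\subseteq D.$$
It follows that $e(s,t)\triangle e(s,t')=e(t,t')$ for distinct rows $s,t,t'$.

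Fix a row $s$. The pairs $e(s,t)$ with $t\ne s$ are then distinct and pairwise intersecting. Such a family of pairs is a star or a triangle. It has at least four members, so it is a star with some centre $a$. Put $\pi(s)=a$, and define $\pi(t)$ by $e(s,t)=\{a,\pi(t)\}$. Every row $t$ now satisfies
$$t(v_A)=[\pi(t)\in A]\oplus[a\in A]\oplus s(v_A).$$
Taking $A=A_u$ shows that $t(u)\oplus\pi(t)(u)$ does not depend on $t$. Call this bit $\varepsilon(u)$. Then $t|_U\oplus\varepsilon=\pi(t)\in D$. ∎

Two difficulties remain. Every gadget must see five distinct rows, and different gadgets must flip their common variables in the same way. Three shared variables resolve both.

**Theorem 14.** *There is a constant $c$ such that m-SAT is NP-complete for conjunctions of dependence atoms with formula-tw and occurrence-tw at most $c$.*

*Proof.* Take a set $H$ of three fresh variables. The restriction of a row to $H$ is its *hub value*. Fix $R\subseteq\{0,1\}^H$ with $|R|=5$, and fix $\rho_0\in R$. View $C_k$ as a set of assignments and extend it to $H$ by
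$$D_k=\{(\rho_0,\bar0)\}\ \cup\ \big((R\setminus\{\rho_0\})\times C_k\big).$$
Define $D_k'$ from $C_k'$ in the same way. Every gadget gets its own variables $v_A$. Let $K$ be a set of $2\log N$ further variables, and let $V^+$ be the set of all variables introduced. Put $m=4N^2+1$ and
$$\Phi=\bigwedge_{k=1}^N\big(\gamma(D_k)\land\gamma(D_k')\big)\land\mathsf{dep}(H\cup K;V^+)\land\mathsf{dep}(H\cup V;V^+)\land\bigwedge\mathsf{dep}(H\cup X;Y),$$
where the last conjunction ranges over the four atoms $\mathsf{dep}(X;Y)$ in (2). The gadgets have constant size, so $\Phi$ is computable in polynomial time.

*Treewidth.* Let $S$ consist of $H$, $Z$, the six atoms outside the gadgets, and the conjunctions above these atoms. Let $U_k$ consist of the vertices of $\gamma(D_k)\land\gamma(D_k')$ and the partial conjunctions ending at $k-1$ and $k$. Append one singleton set for each variable in $K$. Lemma 6 gives a constant bound. There are no literals and no repeated atoms, so the syntax circuit equals the occurrence graph.

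*A tiling gives a team.* Take a matching set of $N^2$ solutions and number them by the assignments to $K$. Combine each numbered solution with each of the four hub values in $R\setminus\{\rho_0\}$. Add one row with hub value $\rho_0$ that is zero on $V\cup K$. Set the gadget variables as in Lemma 13(1).

These $m$ rows satisfy the gadgets. They differ pairwise on $H\cup K$ and on $H\cup V$, so the next two atoms hold. The last four atoms only compare rows with equal hub values, and they hold by Lemma 11.

*A team gives a tiling.* Let $T\models\Phi$ with $|T|=m$. As $H\cup K$ determines all variables, each hub value occurs in at most $N^2$ rows. Hence the set $R'$ of hub values in $T$ has at least five elements. Lemma 13(2) yields a vector $\varepsilon_D$ for each gadget $\gamma(D)$. We have $R'\oplus\varepsilon_D|_H\subseteq R$, and therefore equality holds.

If two of these vectors differed on $H$, then $R$ would be invariant under a nonzero translation. This translation would divide $R$ into pairs, which is impossible as $|R|=5$. So all vectors $\varepsilon_D$ agree on $H$.

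Choose a row $t_0$ whose hub value is translated to $\rho_0$. In each $D$, the only tuple with hub value $\rho_0$ is $(\rho_0,\bar0)$. Hence $\varepsilon_D(u)=t_0(u)$ for every $u\in V$ on which $\varepsilon_D$ is defined. All the vectors $\varepsilon_D$ are thus restrictions of a single vector on $H\cup V$.

Add this vector to every row. This preserves all dependence atoms and the size of $T$. Now every row satisfies all $D_k$ and $D_k'$. Rows with hub value $\rho_0$ are zero on $V$, so by $\mathsf{dep}(H\cup V;V^+)$ there is only one of them. Each of the other four hub values therefore occurs in exactly $N^2$ rows.

Fix one of these values. The restrictions of its rows to $V$ are distinct solutions, and they satisfy (2). By Lemma 11, a tiling exists. ∎

### 4.2 Bounding Treewidth, Splits and Arity Together

Theorem 12 uses many splits, and Theorem 14 uses large arity. Unless P = NP, one of the two is necessary. In this subsection, $\kappa$ is the sum of #splits, dep-arity and either of the two treewidths. *Bounded* means bounded by a computable function of $\kappa$.

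**Theorem 15.** *In fpt-time with respect to $\kappa$, one can either accept an instance $(\Phi,1^m)$ of m-SAT or compute a string of $f(\kappa)\log m$ bits from which the answer can be found in time $m^{f(\kappa)}$.*

*Proof.* Let $\Phi$ have $s$ splits, arity $a$ and treewidth $k$. We treat negated dependence atoms as $\bot$.

*Step 1: Teams as solution sets.* Delete from the syntax tree the edges between the splits and their children. The $2s+1$ components are the *blocks*. A *trace* is the set of blocks reached from the root after selecting one child of every split. There are at most $2^s$ traces. Discard those that contain $\bot$ or two complementary literals.

We use the familiar translation of dependence atoms into Boolean functions (cf. [19]). The *conditions* of a block $\beta$ are its literals and the equations $y=g_{\beta,X,y}(X)$, where $\mathsf{dep}(X;Y)$ occurs in $\beta$ and $y\in Y\setminus X$. A *choice* $g$ fixes all the Boolean functions $g_{\beta,X,y}$. Let $\mathrm{Sol}(g)$ be the set of assignments that satisfy all conditions of at least one trace. Then
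$$T\models\Phi\iff T\subseteq\mathrm{Sol}(g)\text{ for some }g.$$
Indeed, a witness for $T\models\Phi$ gives each block a subteam that satisfies its leaves. We read off $g$ from these subteams, and each row can be followed along a trace. Conversely, fix a suitable trace for each row, and give each block the rows whose trace contains it.

So we have to decide whether $\max_g|\mathrm{Sol}(g)|\ge m$.

*Step 2: Tables.* Compute a rooted tree decomposition of width $k$ in which each node has at most two children. In each bag, replace every atom $\mathsf{dep}(X;Y)$ by $X$, and keep only variables. The bags containing a variable remain connected, because an atom is adjacent to its variables. Bags now have size at most $(a+1)(k+1)$. Assign each condition to one node whose bag contains its variables. Each node receives boundedly many conditions.

A *part* is a connected set $Q$ of nodes. A variable in its bags belongs to the *boundary* of $Q$ if it also occurs in a bag outside $Q$, and to the *interior* otherwise. Every condition that mentions an interior variable is assigned to a node in $Q$.

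The *table* of $Q$ under $g$ has an entry for each boundary assignment $\sigma$ and each nonempty set $\Theta$ of traces. The entry counts those extensions of $\sigma$ to the interior for which $\Theta$ is exactly the set of traces whose conditions in $Q$ all hold.

The table of the union of two disjoint adjacent parts is a sum of products of their entries. One sums over the variables that become interior and over all pairs with $\Theta_1\cap\Theta_2=\Theta$. The choices in disjoint parts are independent. The entries for the whole tree add up to $|\mathrm{Sol}(g)|$.

*Step 3: Marking.* Let $\theta$ be a trace. A nonempty set $\Delta$ of variables is *$\theta$-open* if

- no variable in $\Delta$ occurs in a literal of $\theta$, and
- $\Delta$ meets $X$ whenever $y\in\Delta$ and $\theta$ has a condition $y=g_{\beta,X,y}(X)$.

One can test in polynomial time whether a set contains a $\theta$-open subset, by deleting offending variables until none is left.

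Suppose that $\Delta_1,\dots,\Delta_\ell$ are disjoint $\theta$-open sets. Start with an assignment satisfying the literals of $\theta$, and flip any union of these sets. This gives $2^\ell$ rows that satisfy the literals. Any two of them differ on a $\theta$-open set, so they satisfy the atoms of $\theta$. Hence $\Phi$ has a team of size $2^\ell$.

Now process the nodes bottom-up. For a node $b$, let $Q_b$ consist of $b$ and the descendants reachable from $b$ without entering a marked node. Mark $b$ if the interior of $Q_b$ contains a $\theta$-open set for some $\theta$.

The parts $Q_b$ of marked nodes are disjoint, and so are their interiors. If a single trace causes $\lceil\log m\rceil$ marks, we accept. Otherwise fewer than $2^s\lceil\log m\rceil$ nodes are marked.

**Claim.** *If a part $Q$ has no marked node, then under every choice all entries of its table are $0$ or $1$.*

Suppose that two extensions are counted in the same entry $(\sigma,\Theta)$, and take $\theta\in\Theta$. They differ on a nonempty subset $\Delta$ of the interior. Both satisfy all conditions of $\theta$ that mention a variable of $\Delta$. Thus $\Delta$ is $\theta$-open. If $b$ is the top node of $Q$, then $Q\subseteq Q_b$, so $b$ would have been marked. This proves the claim.

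*Step 4: Compression.* Close the set of marked nodes under least common ancestors, which at most doubles it. Cut the tree into *pieces*: the single marked nodes and the components of unmarked nodes. There are $O(2^s\log m)$ pieces. A marked node has at most three incident edges. By the closure, at most two edges leave a component.

For each piece, compute the list of tables that arise from some choice. For a marked node, try all its boundedly many choices. For a component, merge lists bottom-up and remove duplicates. At most three edges leave each intermediate part, so its tables have boundedly many entries. By the claim, these entries are $0$ or $1$. Hence all lists have bounded length, and the computation takes fpt-time.

Output $m$ in binary and the tree of pieces. Label each piece with its list, and record which positions of its boundary are identified with which positions of its neighbours' boundaries. This needs boundedly many bits per piece. The answer is found by trying all $m^{f(\kappa)}$ ways to select one table per piece. ∎

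**Corollary 16 (⋆).** *The following holds for m-SAT parameterised by $\kappa$.*

1. *It is in W[1].*
2. *For rational $0<\epsilon<1$, an algorithm with running time $f(\kappa,\epsilon)(|\Phi|+m)^{O(1)}$ accepts if $\Phi$ has a team of size $m$, and rejects if it has no team of size at least $(1-\epsilon)m$.*
3. *If it is W[1]-hard under fpt many-one reductions, then there is a constant $c$ such that, for every fixed $q$, the $n$-vertex graphs without a $q$-clique are recognised by nondeterministic circuits of size $O(n^c)$.*

### 4.3 Keeping Occurrences Apart

In Theorem 12, the copies of $\Psi$ receive different teams but share their vertices in the circuit. Without this sharing, the problem drops into XP.

**Theorem 17 (⋆).** *m-SAT parameterised by occurrence-tw + dep-arity is XALP-complete when a tree decomposition witnessing the width is supplied. Hardness holds for dep-arity $0$.*

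*Proof of Theorem 2.* Hardness passes to subsets of $P$, and membership in FPT passes to supersets.

Item 1 follows from Theorem 7 and the algorithm for team-size in [13]. For item 2, the algorithms are in [13], and classical satisfiability gives hardness under dep-arity + team-size.

The upper bounds in item 3 are Theorem 9 and Corollary 16. Every other set $P$ is contained in {#splits, dep-arity, team-size}, in {formula-tw, dep-arity}, or in {formula-tw, #splits}. These cases follow from Theorems 8, 12 and 14 by Proposition 3. ∎

The same proof works for occurrence-tw, using Theorem 9 with $m=1$ for SAT. The only change is m-SAT under occurrence-tw + dep-arity, where Theorem 17 replaces Theorem 12.

## 5 Conclusion

Both cases left open by Mahmood and Meier are paraNP-complete, even when the two parameters are combined. This separates m-SAT sharply from SAT, for which either parameter suffices for tractability. For all combinations of the four parameters, we now know which problems are paraNP-complete and which are solvable in polynomial time for each fixed parameter value.

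One question remains: is m-SAT in FPT under treewidth, splits and arity together? Corollary 16 shows that the difficulty lies only in the exact team size, and that W[1]-hardness would give short non-uniform certificates for the absence of cliques. Moreover, our treewidth constants are large, and it would be interesting to find the smallest width for which hardness holds.

## References

1. M. Bellare, O. Goldreich, M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Comput.* 27(3), 1998.
2. H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25(6), 1996.
3. H. L. Bodlaender, F. V. Fomin, D. Lokshtanov, E. Penninkx, S. Saurabh, D. M. Thilikos. (Meta) kernelization. *J. ACM* 63(5), 2016.
4. H. L. Bodlaender, C. Groenland, H. Jacob, M. Pilipczuk, M. Pilipczuk. On the complexity of problems on tree-structured graphs. *IPEC*, 2022.
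5. Y. Chen, J. Flum, M. Grohe. Machine-based methods in parameterized complexity theory. *Theor. Comput. Sci.* 339, 2005.
6. B. Courcelle. The monadic second-order logic of graphs I. *Inf. Comput.* 85(1), 1990.
7. J. Ebbing, P. Lohmann. Complexity of model checking for modal dependence logic. *SOFSEM*, 2012.
8. P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, 1997.
9. J. Flum, M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.
10. L. Fortnow, R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. *J. Comput. Syst. Sci.* 77(1), 2011.
11. G. Gottlob, S. T. Lee, G. Valiant, P. Valiant. Size and treewidth bounds for conjunctive queries. *J. ACM* 59(3), 2012.
12. P. Lohmann, H. Vollmer. Complexity results for modal dependence logic. *Studia Logica* 101(2), 2013.
13. Y. Mahmood, A. Meier. Parameterised complexity of model checking and satisfiability in propositional dependence logic. arXiv:1904.06107, the version cited here. See also *FoIKS*, 2020, and *Ann. Math. Artif. Intell.* 90, 2022.
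14. Y. Mahmood, J. Virtema. Parameterized complexity of propositional inclusion and independence logic. *WoLLIC*, 2023. arXiv:2105.14887.
15. A. Meier, C. Reinbold. Enumeration complexity of poor man's propositional dependence logic. *FoIKS*, 2018.
16. N. Robertson, P. D. Seymour. Graph minors V: Excluding a planar graph. *J. Comb. Theory B* 41(1), 1986.
17. G. Scorza. I gruppi che possono pensarsi come somme di tre loro sottogruppi. *Boll. Un. Mat. Ital.* 5, 1926.
18. J. Väänänen. *Dependence Logic*. Cambridge University Press, 2007.
19. J. Virtema. Complexity of validity for propositional dependence logics. arXiv:1406.6259, 2014.

## A Appendix

**Proof of Theorem 9.** View the graph as a structure that records the type of each vertex, the children of each connective, and the two sides of each atom. Label each variable with a column in $\{0,1\}^m$. This describes rows $t_1,\dots,t_m$. Label each subformula $\psi$ with the family
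$$\{I\subseteq[m]\mid\{t_i\mid i\in I\}\models\psi\}.$$

The label of a literal is determined by its column. The label of $\mathsf{dep}(X;Y)$ is determined by the sets of columns occurring in $X$ and in $Y$. The label of a conjunction is the intersection of the labels of its children. The label of a split consists of all unions $I_1\cup I_2$ with one set from each child.

The number of labels depends only on $m$. Hence a monadic second-order sentence, computable from $m$, can say that there is a correct labelling in which any two rows differ somewhere and the label of $\Phi$ contains $[m]$. By Courcelle's theorem [6, 2], such a sentence can be evaluated in fpt-time with respect to its length and the treewidth. ∎

**Proof of Corollary 16.** Apply Theorem 15, and assume that it does not accept. For some bounded $h\ge2$ we obtain $p\le h\log m$ pieces, each with at most $h$ tables. Entries are nonnegative integers combined by sums and products, so we may cap all of them at $m$.

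(1) Put $r=\max\{1,\lfloor\log m/\log h\rfloor\}$. The tree of pieces has degree at most three. So it can be cut into $O(1+p/r)=O(h\log h)$ connected groups of at most $r$ pieces. As there are boundedly many groups, each has a bounded boundary. Each group has at most $h^r\le\max\{h,m\}$ tables.

Compute all these tables, together with lookup arrays for capped addition and multiplication on $\{0,\dots,m\}$. Then guess one table per group and combine the guesses in boundedly many steps. Proposition 4(1) applies.

(2) Merge the lists of the pieces bottom-up, removing duplicates. After each merge, cap every entry at $m$ and round it down to its $1+\lceil\log(p/\epsilon)\rceil$ leading bits. Each rounding retains at least a fraction $1-\epsilon/p$ of the value.

Consider a table built with $j$ merges in total. By induction, an entry with true value $z$ is stored as a number between $(1-\epsilon/p)^j\min\{z,m\}$ and $z$. We accept if the entries of some final table add up to at least $(1-\epsilon)m$. This is correct, since $j<p$ and $(1-\epsilon/p)^p\ge1-\epsilon$.

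Only $O(h\log^2m/\epsilon)$ rounded values occur, and tables have boundedly many entries. Since $(\log m)^d\le f(d)\,m$, every list has length at most $f(\kappa,\epsilon)\,m$.

(3) We use the counting argument of Fortnow and Santhanam [10]. Fix $q$. Given an $n$-tuple of graphs on $[n]$, form their disjoint union, apply the assumed reduction from Clique, and then apply Theorem 15. Immediate acceptance is recorded by a special string. The resulting *code* determines whether one of the graphs has a $q$-clique. It is computed in polynomial time, with an exponent independent of $q$. Its length is $O(\log n)$, which is less than $n$ for large $n$.

Let $\mathcal N$ be a nonempty family of graphs on $[n]$ without a $q$-clique. Some code belongs to at least $|\mathcal N|^n/2^n$ tuples from $\mathcal N^n$. These tuples together contain at least $|\mathcal N|/2$ different graphs. Start with all graphs without a $q$-clique, record such a code, remove the graphs covered by it, and repeat. After at most $n^2$ rounds no graph is left.

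Thus a graph has no $q$-clique exactly if it occurs in a tuple whose code was recorded. A nondeterministic circuit guesses the tuple and compares its code with the hard-wired list. ∎

**Proof of Theorem 17.** *Hardness.* Take an instance of Max Cut with target $m$ and a clique-width expression with labels in $[k]$. We may assume that $m$ lies between $2$ and the number of edges. Rows will describe ordered pairs $(u,v)$ of adjacent vertices.

Give each node $b$ of the expression a set $Z_b$ of variables that encodes a state $(\lambda,\lambda',e)\in\{0,\dots,k\}^2\times\{0,1\}$. Here $\lambda$ and $\lambda'$ are the current labels of $u$ and $v$, with $0$ for a vertex not created below $b$. The bit $e$ says whether their edge is present. We impose the following classical constraints.

- A leaf with label $l$ has state $(0,0,0)$, $(l,0,0)$ or $(0,l,0)$.
- At a union, at most one child has $\lambda\ne0$, and at most one has $\lambda'\ne0$. The state is the componentwise maximum of the children's states.
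- A relabelling acts on $\lambda$ and $\lambda'$ and keeps $e$.
- A join of labels $i$ and $j$ copies the state, except that it sets $e=1$ if $\{\lambda,\lambda'\}=\{i,j\}$.
- The root has $e=1$.

The satisfying assignments correspond bijectively to the ordered pairs of adjacent vertices. For each leaf $b$, add the conjunct $\alpha_b\lor\mathsf{dep}(\emptyset;Z_b)$, where $\alpha_b$ says that the state is $(0,0,0)$. By (1), these conjuncts say that no vertex is the first component of one row and the second component of another. So the satisfying teams are exactly the sets of edges directed from one side of a cut to the other. A team of size $m$ exists exactly if some cut has at least $m$ edges.

Let $\Phi_b$ be the conjunction of the formulas for $b$ with the formulas $\Phi_{b'}$ of its children $b'$. The reduction outputs the formula of the root. For the bag of $b$, take the state variables of $b$ and its children, the syntax nodes added at $b$, and the roots of the $\Phi_{b'}$. This is a tree decomposition of the occurrence graph whose width depends only on $k$. The reduction needs space $f(k)+O(\log n)$.

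*Membership.* Choose a function $g_{\alpha,y}$ for each occurrence $\alpha$ of an atom $\mathsf{dep}(X;Y)$ and each $y\in Y$. Replace $\alpha$ by the classical statement that $y=g_{\alpha,y}(X)$ for all $y\in Y$, and replace negated dependence atoms by $\bot$. Call the result $\Phi_g$. By induction on $\Phi$, a team satisfies $\Phi$ exactly if, for some $g$, all its rows satisfy $\Phi_g$. So we must decide whether some $\Phi_g$ has at least $m$ models over the variables of $\Phi$.

We may assume that the given decomposition is rooted and binary. Introduce a variable for the truth value of each node of the syntax tree. For an atom occurrence $\alpha=\mathsf{dep}(X;Y)$, assign each $y\in Y$ to one bag containing $\alpha$ and $y$. For each bag $b$ containing $\alpha$, introduce a variable $e_{\alpha,b}$. Define it as the conjunction of the equations assigned to $b$ and of the variables $e_{\alpha,b'}$ of those children $b'$ that contain $\alpha$. At the topmost such bag, this is the truth value of $\alpha$. Require the root of $\Phi$ to be true. All new variables are determined by the original ones, so the number of models is unchanged.

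For each bag $b$, form a new bag from

- the original variables in $b$;
- the truth variables of the syntax nodes in $b$ and of their children;
- the variable of each literal in $b$;
- for each atom $\alpha=\mathsf{dep}(X;Y)$ in $b$, the set $X$ and the variables $e_{\alpha,b}$ and $e_{\alpha,b'}$.

These bags form a tree decomposition whose width is bounded in terms of the parameter. Each defining condition lies within one bag, and each function $g_{\alpha,y}$ is used at only one node.

Define tables as in Step 2 of Theorem 15, with a single trace and with entries capped at $m$. The table of a subtree takes $f(\kappa)\log m$ bits. An alternating machine guesses a table for the whole tree with total $m$. At each node it guesses the local functions and the tables of the children, checks that they yield the current table, and branches universally to the children. Its computation tree has size $f(\kappa)n^{O(1)}$, so Proposition 4(2) applies. ∎
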